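# On the size of semi-definite representations for hyperbolicity cones of elementary symmetric polynomials and their dual cones

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperbolicity cone of the elementary symmetric polynomial $E_k$ in $n$ variables is semi-definite representable, and so is its dual. Zinchenko found representations of size $n^2$ for $k=n-1$. Saunderson and Parrilo found representations of size $O(\min\{k,n-k\}\,n^2)$ for every $k<n$.

We show that for $2\le k\le n$ both cones have exact representations of size $k^{O(1)}n^{1/2+o(1)}$. For fixed $k$ the exponent $1/2$ is optimal. For the corresponding cones of symmetric $n\times n$ matrices we obtain size $k^{O(1)}n$, which for fixed $k$ is optimal up to a constant factor.

## 1 Introduction

We give $\mathbb R^n$ the standard inner product, and the space $\mathbb S^n$ of real symmetric matrices the trace inner product. The vector of ones is $\mathbf 1$, and $\mathbf 1_I$ is the indicator of a set $I$. Deleting the $i$-th coordinate of $x$ gives $x_{-i}$. Products and functions of vectors are taken coordinatewise, and $p_m(x)=\sum_i x_i^m$.

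Put $P_x(t)=\prod_i(1+x_it)=\sum_jE_j(x)t^j$. The closed hyperbolicity cone of $E_k$ and its matrix analogue are
$$K=K_{E_k}=\{x\in\mathbb R^n:E_1(x)\ge0,\dots,E_k(x)\ge0\},\qquad \mathcal K=\{x\in\mathbb S^n:\lambda(x)\in K\},$$
where $\lambda(x)$ is the vector of eigenvalues. These convex cones are the derivative relaxations of degree $k$ of $\mathbb R^n_+$ and $\mathbb S^n_+$ (see [12], [17]).

**Definition 1.1.** A cone is *SDR* (semi-definite representable) of size $m$ if it equals $\{\pi\omega:\mathcal A\omega\succeq0\}$, where $\pi$ and $\mathcal A$ are linear maps on a finite dimensional space and $\mathcal A$ takes values in $\mathbb S^m$. The least such $m$ is denoted by $\operatorname{sxc}$.

Zinchenko [17] represented $K_{E_{n-1}}$ and its dual with size $n^2$, and Sanyal [14] reduced this to $n-1$. Brändén [4] described every $K_{E_k}$ without auxiliary variables, and Kummer [9] did so with size $\binom n{k-1}$. With auxiliary variables, the best general bound known to us, for both $K$ and $\mathcal K$, is the bound $O(\min\{k,n-k\}n^2)$ of Saunderson and Parrilo [15]. The case $k=2$ is the second-order cone, for which the right order is the square root of the dimension (see [11]).

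We show that every fixed degree behaves almost like $k=2$.

**Theorem 1.2.** *There is an absolute constant $C$ such that, for all $2\le k\le n$,*

1. $\max\{k,\sqrt n\}\le\operatorname{sxc}(K)=\operatorname{sxc}(K^*)\le k^C\sqrt n\,e^{C\sqrt{\log n}}$,
2. $n\le\operatorname{sxc}(\mathcal K)=\operatorname{sxc}(\mathcal K^*)\le k^Cn$.

Thus for fixed $k\ge2$ we have $\operatorname{sxc}(K)=n^{1/2+o(1)}$ and $\operatorname{sxc}(\mathcal K)=\Theta(n)$. The lower bounds are standard. The upper bounds improve on [15] whenever $k$ is at most a small fixed power of $n$.

The proof factors the slack $\langle x,\nabla E_k(y)\rangle$ between boundary points, as in [6]. A boundary point has only $k^{O(1)}$ coordinates that are not small relative to the ratio $E_{k-1}/E_{k-2}$. These are handled by a recursion in dimension $k$. The remaining coordinates contribute a quadratic term and a higher order error. We absorb the error exactly, using sets without arithmetic progressions to pack $n$ scalar products into matrices of order $n^{1/2+o(1)}$. Absorbing a remainder into positive curvature is an idea used, for qualitative purposes, by Scheiderer [16].

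## 2 Semi-definite representability and the dual cones

### 2.1 Factorizations

A *kernel* is a real function $M(x,y)$ of two arguments. Its *rank* is the dimension of the span of the functions $M(\cdot,y)$. Its *psd rank* is the least $m$ such that $M(x,y)=\langle A(x),\Lambda(y)\rangle$ with $A(x),\Lambda(y)\in\mathbb S^m_+$.

**Proposition 2.1** (compare [6] and [17, Proposition 4.3]). *If a cone $\mathcal C$ is SDR of size $m$, then so is $\mathcal C^*$, and the pairing on $\mathcal C\times\mathcal C^*$ has psd rank at most $m$.*

*Proof.* Restrict $\omega$ to the span of the feasible points, and restrict the matrices to the range of a feasible $\mathcal A\omega$ of largest rank. The representation is now strictly feasible. By conic duality, $\ell\in\mathcal C^*$ iff $\pi^*\ell=\mathcal A^*\Lambda$ for some $\Lambda\succeq0$. In that case $\langle\pi\omega,\ell\rangle=\langle\mathcal A\omega,\Lambda\rangle$. ∎

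This gives the equalities in Theorem 1.2.

**Proposition 2.2.** *The lower bounds in Theorem 1.2 hold.*

*Proof.* Neither $K$ nor $\mathcal K$ contains a line, so $\ker\mathcal A\subseteq\ker\pi$. The dimension of the cone is therefore at most $m(m+1)/2$. This gives $\sqrt n$ and $n$, respectively.

The orthant $\mathbb R^k_+$ is a coordinate section of $K$. For $0\le j\le k$, choose a feasible $\omega_j$ above the face $\mathbb R^j_+$ with $\mathcal A\omega_j$ of largest rank. These ranks strictly increase. Otherwise we could subtract from some $\omega_j$ a small multiple of a feasible point above $\mathbf 1_{\{j+1\}}$ and remain feasible. Hence $m\ge k$. ∎

**Fact 2.3** ([17, Theorem 6.1 and Proposition 3.5]). *Let $2\le k<n$ and $x\in K_{E_k}$. Then $x_{-i}\in K_{E_{k-1}}$ for all $i$. If $E_{k-1}(x)=0$, then $x\ge0$.*

For $k<n$, define the set of smooth boundary points and the *slack kernel* on it by
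$$\mathcal X=\{x\in K:E_k(x)=0,\ E_{k-1}(x)>0\},\qquad S(x,y)=\langle x,\nabla E_k(y)\rangle .$$

**Proposition 2.4.** *Let $2\le k<n$. If $S$ has psd rank $m$, then $\operatorname{sxc}(K)\le m$.*

*Proof.* By Fact 2.3, a boundary point outside $\mathcal X$ has at most $k-2$ nonzero coordinates. So $\mathcal X$ is dense in $\partial K$, and its closed conic hull is $K$. For $y\in\mathcal X$ the vector $\nabla E_k(y)$ is an inner normal. It is nonzero, since its coordinates sum to $(n-k+1)E_{k-1}(y)$.

If $u\notin K$, the segments from $\operatorname{int}K$ to $u$ meet $\partial K$ in a nonempty relatively open set. This set contains some $y\in\mathcal X$, and then $\langle u,\nabla E_k(y)\rangle<0$.

Now let $S=\langle A(x),\Lambda(y)\rangle$ and put
$$\mathcal C=\{u:\ \exists A\in\mathbb S^m_+\text{ with }\langle u,\nabla E_k(y)\rangle=\langle A,\Lambda(y)\rangle\text{ for all }y\in\mathcal X\}.$$
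This cone is SDR of size $m$, and $\mathcal X\subseteq\mathcal C\subseteq K$. Hence $K=\mathcal C^{**}$, and we apply Proposition 2.1 twice. ∎

### 2.2 A recursive representation

Write $u\prec z$ if $u$ is a convex combination of permutations of $z$.

**Fact 2.5** ([3]; see [15, Proposition 1]). *The cone of pairs $(Z,z)\in\mathbb S^k\times\mathbb R^k$ with $z_1\le\dots\le z_k$ and $\lambda(Z)\prec z$ is SDR of size $O(k^2)$. Moreover $\operatorname{sxc}(\mathcal K)\le\operatorname{sxc}(K)+O(n^2)$.*

For $d\in\mathbb R$ and $h\in\mathbb R^N$, let $z(d,h)$ be the vector of roots, in increasing order, of
$$\prod_{l=1}^N(1-h_l\partial_u)\,(u-d)^k .$$
Comparing coefficients gives
$$E_j(z(d,h))=\frac{k!}{(k-j)!}\,[t^j]\,e^{dt}P_h(t),\qquad 0\le j\le k.\tag{1}$$

**Proposition 2.6.** *Each operator $1-h_l\partial_u$ preserves real-rootedness and the order $\prec$ on root vectors. The map $z(d,h)$ is Lipschitz, and*
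$$\mathcal Z_N=\{(d,h,z):z_1\le\dots\le z_k,\ z(d,h)\prec z\}$$
*is SDR of size $O(Nk^2)$.*

*Proof.* If $Q$ has root vector $z$, then $Q-h_l\,\partial_uQ$ is the characteristic polynomial of $\operatorname{Diag}(z)+h_l\mathbf 1\mathbf 1^T$ (a familiar identity, see [1]). This proves real-rootedness and the Lipschitz property.

If $z\prec\tilde z$, this matrix is a convex combination of permutation conjugates of $\operatorname{Diag}(\tilde z)+h_l\mathbf 1\mathbf 1^T$. So $\prec$ is preserved. It follows that $(d,h,z)\in\mathcal Z_N$ iff there are increasing vectors $z^0=d\mathbf 1,z^1,\dots,z^N=z$ with $\lambda(\operatorname{Diag}(z^{l-1})+h_l\mathbf 1\mathbf 1^T)\prec z^l$. Apply Fact 2.5. ∎

**Corollary 2.7.** $\operatorname{sxc}(K)=O(nk^2)$.

*Proof.* By (1), $x\in K$ iff $z(0,x)\ge0$. This holds iff $(0,x,z)\in\mathcal Z_n$ for some $z$ with $z_1\ge0$. ∎

## 3 Kernels of small psd rank

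Call a kernel *small* if its psd rank is at most $k^{O(1)}\sqrt n\,e^{O(\sqrt{\log n})}$. Write $M\sqsubseteq\tilde M$ if $\tilde M-M$ is small. We use three elementary rules:

- Psd rank is subadditive, so a sum of $(k\log n)^{O(1)}$ small kernels is small.
- Multiplying by a nonnegative function of $x$ alone, or of $y$ alone, does not increase psd rank. In particular, we may argue by cases that depend on one argument at a time.
- The square of a kernel of rank $r$ has psd rank at most $r$.

Vectors in this section have length $N\le2n$. We abbreviate $f=f(x)$, $f'=f(y)$ and $\Delta f=f-f'$. Primes never denote derivatives.

**Lemma 3.1.** *Let $\delta\in\mathbb R^N$ and $\|\delta\|\le R$. Among the first $\lceil8^4R^4\log_2N\rceil$ primes there is a prime $p$ with the following property. In each residue class modulo $p$, deleting one coordinate of $\delta$ of largest modulus leaves a vector of norm at most $1/8$.*

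*Proof.* A nonzero difference of indices has at most $\log_2N$ prime divisors. By averaging, some $p$ satisfies $\sum\delta_i^2\delta_j^2\le8^{-4}$, where the sum is over ordered pairs of distinct congruent indices. Let $i_0$ be the deleted index in a class. Expand $(\sum_{i\ne i_0}\delta_i^2)^2$ over that class and use $\delta_i^4\le\delta_i^2\delta_{i_0}^2$. The result is at most $8^{-4}$. ∎

**Fact 3.2** (Behrend [2]). *There is a set $T\subseteq\{1,\dots,s\}$ without nontrivial three-term arithmetic progressions such that $|T|\ge s\,e^{-O(\sqrt{\log s})}$.*

The next proof uses the construction of Ruzsa and Szemerédi [13]. Progression-free sets play a related role in fast matrix multiplication [5].

**Lemma 3.3.** *Let $U$ and $V$ each be of the form $f(x)-\tilde f(y)$, with values in $\mathbb R^N$. Let $\alpha$ be either $\mathbf 1$, or a function of one argument with $\|\alpha\|_\infty\le1$ and $\|\alpha\|\le k^{O(1)}$. Then*
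$$\pm\langle U,\alpha V\rangle\sqsubseteq\|U\|^2+\|V\|^2 .$$

*Proof.* By symmetry, let $\alpha$ depend on $x$. Suppose first that $\|\alpha\|\le2$. Choose $s\le\sqrt n\,e^{O(\sqrt{\log n})}$ with $s|T|\ge N$. Label the coordinates by distinct pairs $(a,t)\in\{1,\dots,s\}\times T$.

Form matrices $\hat\alpha,\hat U,\hat V$ of order $3s$ by placing the coordinate labelled $(a,t)$ in positions $(a,a+t)$, $(a,a+2t)$ and $(a+t,a+2t)$, respectively. Euclidean norms are preserved. In $T$, the equation $t_1+t_2=2t_3$ forces $t_1=t_2=t_3$, so $\operatorname{tr}(\hat U^T\hat\alpha\hat V)=\langle U,\alpha V\rangle$. Therefore
$$\|U\|^2+\|V\|^2\pm\langle U,\alpha V\rangle=\operatorname{tr}(Y^T\Omega Y),\qquad Y=\begin{pmatrix}\hat U\\ \hat V\end{pmatrix},\quad\Omega=\begin{pmatrix}I&\pm\hat\alpha/2\\ \pm\hat\alpha^T/2&I\end{pmatrix}\succeq0.\tag{2}$$
Write $Y=Y_1(x)-Y_2(y)=A(x)\Lambda(y)$, where $A=(Y_1\ \ I)$ and $\Lambda=\binom{I}{-Y_2}$. Then (2) equals $\langle A^T\Omega A,\Lambda\Lambda^T\rangle$, which has psd rank at most $9s$.

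In particular $\|U\|^2$ and $\|U\pm V\|^2$ are small, which settles $\alpha=\mathbf 1$. In the remaining case, split according to the prime that Lemma 3.1 assigns to $\alpha(x)$. On each residue class $\alpha$ has norm at most $2$, and we sum over the classes. ∎

For any vector function $f$ we deduce
$$(\Delta\|f\|)^2\sqsubseteq\|\Delta f\|^2,\tag{3}$$
because the difference is $\|f\|\,\|f'\|\,\|\Delta(f/\|f\|)\|^2$. Here and below $0/0=0$.

Call a vector function $v(x)\ge0$ *flat* if $\|v(x)-t(x)\mathbf 1\|\le R\,t(x)$ for some $t(x)\ge0$ and $R\le k^{O(1)}$.

**Lemma 3.4.** *If $v(x)$ is flat and $j=j(y)$ is an index, then $v_j(x)$ is small. The same holds with $x$ and $y$ interchanged.*

*Proof.* We may assume $t=1$. Put $\delta=v-\mathbf 1$. Fix the prime assigned to $\delta$ by Lemma 3.1 and the residue class of $j$. Let $i=i(x)$ be the deleted index of that class, and let $b=\lceil2R+2\rceil$. With brackets denoting indicators,
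$$v_j=[i\ne j]\left(\tfrac12+\delta_j\right)+\left(\tfrac12-\tfrac{v_i}b\right)[i\ne j]+\tfrac{v_i}b\big(1+(b-1)[i=j]\big).$$
Put $U=V=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. Let $\alpha$ equal $8\delta$ on the class with $i$ removed, and $0$ elsewhere. The first term is $\frac18(\|U\|^2+\|V\|^2+\langle U,\alpha V\rangle)$. The second is a nonnegative multiple of $\|U\|^2$.

For the third term (compare [10]), take $b$-element sets $T_1,\dots,T_N$, any two of which share at most one point. Graphs of affine functions on $b$ points of a prime field give such sets in a ground set of size $O(b\max\{b,\sqrt N\})$. Then
$$\big\langle\mathbf 1_{T_i}\mathbf 1_{T_i}^T,\ I-\operatorname{Diag}(\mathbf 1_{T_j})+\mathbf 1_{T_j}\mathbf 1_{T_j}^T\big\rangle=b\big(1+(b-1)[i=j]\big).\qquad∎$$

For a vector function $c$, put
$$D_m(c)=p_m(c)+(m-1)p_m(c')-m\langle c,c'^{\,m-1}\rangle .$$
Note that $D_2(c)=\|\Delta c\|^2$.

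**Lemma 3.5.** *Suppose $\|c\|_\infty\le\epsilon\le1/16$ and $\|c\|/\epsilon\le k^{O(1)}$. Then for $3\le m\le k$:*

1. $\pm D_m(c)\sqsubseteq256\,\epsilon\,\|\Delta c\|^2$;
2. $p_m(c)=\frac\epsilon4(f_+^2-f_-^2)$, *where $0\le f_\pm\le2\|c\|$ and $(\Delta f_\pm)^2\sqsubseteq34\|\Delta c\|^2$.*

*Proof.* Put $u=c/\epsilon$. Direct expansion gives
$$\begin{aligned}\|\Delta(u^j)\|^2&=\langle\Delta(u^j),u\,\Delta(u^{j-1})\rangle+\langle\Delta u,u'^{\,j-1}\Delta(u^j)\rangle,\\ D_m(u)&=\sum_{j=1}^{m-1}\langle\Delta(u^j),u'^{\,m-1-j}\Delta u\rangle .\end{aligned}\tag{4}$$
In the first line apply Lemma 3.3, halving $\Delta(u^j)$ and doubling the other difference. After rearranging,
$$\|\Delta(u^j)\|^2\sqsubseteq8\|\Delta(u^{j-1})\|^2+8\|\Delta u\|^2 .$$
By induction $\|\Delta(u^j)\|^2\sqsubseteq16^{j-1}\|\Delta u\|^2$. The psd ranks only add along this induction.

The second line of (4) now gives $\pm D_m(u)\sqsubseteq16^{m-1}\|\Delta u\|^2$, which implies the first claim. For the second claim take $f_\pm=\|c\pm c^{m-1}/\epsilon\|$. By (3),
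$$(\Delta f_\pm)^2\sqsubseteq2\|\Delta c\|^2+2\epsilon^{2m-6}16^{m-2}\|\Delta c\|^2\sqsubseteq34\|\Delta c\|^2.\qquad∎$$

The last lemma is in the spirit of Hrubeš [8].

**Lemma 3.6.** *Let $M$ have rank at most $r\le k^{O(1)}$ and satisfy $|M|\le\eta$. Let $\delta,\tilde\delta$ be kernels of rank at most $2$. Then $\pm M\delta\tilde\delta\sqsubseteq r\eta(\delta^2+\tilde\delta^2)$.*

*Proof.* Among the functions $M(\cdot,y)$, choose a basis of their span whose determinant is, in modulus, at least half the supremum. By Cramer's rule, $M$ is $2\eta$ times a sum of at most $r$ products $a(x)b(y)$ with $|a|,|b|\le1$. For each product,
$$\tfrac12(\delta^2+\tilde\delta^2)+ab\,\delta\tilde\delta=\tfrac{1+ab}4(\delta+\tilde\delta)^2+\tfrac{1-ab}4(\delta-\tilde\delta)^2 .$$
This has bounded psd rank, because $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$. ∎

## 4 The ratio functional on the boundary

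In this section $3\le k<n$. For $x\in\mathcal X$ put $q(x)=E_{k-1}(x)/E_{k-2}(x)$.

**Fact 4.1** (a consequence of Newton's inequalities [7]). *For every real vector and every $j\ge1$, we have $E_j^2-E_{j-1}E_{j+1}\ge E_j^2/(j+1)$.*

**Lemma 4.2.** *Let $x\in\mathcal X$ and $q=q(x)$. Then*

1. $E_j(x)\ge qE_{j-1}(x)>0$ *for $1\le j\le k-1$;*
2. $E_j(x_{-i})\ge qE_{j-1}(x_{-i})>0$ *for $1\le j\le k-2$;*
3. $\sum_i\min\{x_i^2,q^2\}\le4k^2q^2$.

*Proof.* Write $E_j=E_j(x)$. By (1), the nonnegative vector $z(0,x)$ has $k-1$ positive entries. Hence $E_0,\dots,E_{k-1}>0$, and the first claim follows from Fact 4.1.

Fix $i$. Put $a_j=E_j(x_{-i})$ and $N_j=a_j^2-a_{j-1}a_{j+1}\ge0$. From $E_j=a_j+x_ia_{j-1}$ we get
$$E_ja_j-E_{j+1}a_{j-1}=N_j,\qquad E_{j+1}a_j-E_ja_{j+1}=x_iN_j .$$
The first identity proves the second claim by induction on $j$.

Multiply the second identity, with $j=k-2$, by $x_i$ and sum over $i$. Since $\sum_ix_iE_{j-1}(x_{-i})=jE_j$ and $E_k=0$, the left side sums to $(k-1)E_{k-1}^2$. Fact 4.1 then gives
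$$\sum_ix_i^2E_{k-2}(x_{-i})^2\le k^2E_{k-1}^2 .$$
By the second claim, $E_{k-2}\le(1+|x_i|/q)E_{k-2}(x_{-i})$. Finally, $|x_i|/(1+|x_i|/q)\ge\frac12\min\{|x_i|,q\}$. ∎

For $y\in\mathcal X$ define two polynomials in a scalar $v$:
$$g(v)=[t^{k-1}]\frac{P_y(t)}{1+vt},\qquad\phi(v)=g(0)-g(v)=\sum_{m=2}^k(-1)^mE_{k-m}(y)\,v^{m-1}.$$
Then $\nabla E_k(y)=g(y)$.

**Lemma 4.3.** *Let $q=q(y)$. On $[-q/8,q/8]$ the slope of $\phi$ lies between $\frac12E_{k-2}(y)$ and $\frac32E_{k-2}(y)$. Moreover, $\phi$ is nondecreasing on $[-q/8,q/8]\cup\{y_1,\dots,y_n\}$.*

*Proof.* The first statement follows from Lemma 4.2(1) and $\sum_{j\ge2}j8^{1-j}<\frac12$. For the second, use
$$\phi(y_i)-\phi(v)=(y_i-v)\sum_{j=0}^{k-2}(-v)^jE_{k-2-j}(y_{-i}).$$
If $|v|\le q$, the terms of the sum do not increase in modulus, and they are either nonnegative or alternating. So the sum is nonnegative. If $v$ is another coordinate of $y$, the sum is $E_{k-2}$ of $y$ with both coordinates deleted. This is nonnegative by Fact 2.3. ∎

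## 5 On the structure of the slack kernel

Let $\nu$ be a sufficiently large absolute integer, and put
$$\theta=k^{-\nu},\qquad B=1024\,k^{4\nu+4},\qquad L=3B .$$
We assume $k\ge3$ and $n\ge7B$. The symbol $\lesssim$ denotes an inequality up to a factor $k^{C_0}$, where $C_0$ is absolute and *does not depend on $\nu$*. Thus a quantity that is $\lesssim\theta$ can be made as small as we wish.

### 5.1 Splitting a boundary point

Let $x\in\mathcal X$ and $\tau\ge0$. Let $\xi$ be $x$ with its coordinates truncated to $[-\tau,\tau]$. Let $h_l^\pm$ be the maximum of $\tau$ and the $l$-th largest coordinate of $\pm x$. Put
$$c=(\xi,\ h^+_{B+1},\dots,h^+_L,\ -h^-_{B+1},\dots,-h^-_L),\qquad\varrho=\|c\| .$$
Choose $\tau$ so that
$$\varrho^2=7B\tau^2.\tag{5}$$
This is possible by continuity, since $\varrho^2=\|x\|^2+4B\tau^2$ for large $\tau$.

At most $L$ coordinates of $\pm x$ exceed $\tau$. If $\tau>0$, this follows from $\|\xi\|^2\le3B\tau^2$. If $\tau=0$, it follows from $h^\pm_{B+1}=0$. Hence $h^\pm_{L+1}=\tau$. Define
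$$h=(h_1^+,\dots,h_B^+,-h_1^-,\dots,-h_B^-,\underbrace{\tau,\dots,\tau}_{B-7B\theta}),\qquad\tilde c=(\underbrace{\tau,\dots,\tau}_{4B-7B\theta},\underbrace{-\tau,\dots,-\tau}_{3B}).$$
Then $(x,\tilde c)$ is a rearrangement of $(h,c)$. Put
$$d=p_1(x)-p_1(h),\qquad z=z(d,h),\qquad e_m=p_m(x)-p_m(h)=p_m(c)-p_m(\tilde c)\quad(2\le m\le k).$$
By (5), $\|\tilde c\|^2=(1-\theta)\varrho^2$. So, provided $\|c\|_\infty\le\theta^2$,
$$e_2=\theta\varrho^2,\qquad\sum_{m\ge3}|e_m|\le4\theta^2\varrho^2.\tag{6}$$

Define polynomials $\kappa_j(e)$ by
$$\kappa(t)=\sum_j\kappa_jt^j=\exp\Big(\sum_{m=2}^k(-1)^{m-1}e_mt^m/m\Big).$$
Thus $\kappa_0=1$, $\kappa_1=0$ and $\kappa_2=-e_2/2$. When $\|e\|_1\le1$, we have $\sum_{j\ge1}|\kappa_j(\pm e)|\le\|e\|_1$, and $|\kappa_j|\le|e_j|+\|e\|_1^2$ for $2\le j\le k$. Taking logarithms shows that
$$P_x(t)\equiv e^{dt}P_h(t)\,\kappa(t)\pmod{t^{k+1}}.\tag{7}$$

**Lemma 5.1.** *After multiplying $x$ and $\tau$ by a suitable positive number,*
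$$z_2>0,\qquad\sum_{j=2}^k\frac1{z_j}=\frac18,\qquad\|c\|_\infty\le\min\{\theta^2,q(x)/8\},\qquad\varrho\le70k^2 .$$

*Proof.* First scale so that $q(x)=1$. By Lemma 4.2(3), all but the $B$ largest of the numbers $|x_i|$ are at most $2k/\sqrt B$, and the squares of these remaining numbers sum to at most $4k^2$. So (5) gives
$$7B\tau^2\le4k^2\max\{1,\tau^2\}+4B\tau^2+4k^2 .$$
Hence $\tau^2\le8k^2/(3B)$. It follows that $\|c\|_\infty\le2k/\sqrt B$ and $\varrho^2\le19k^2$. By (6), $\|e\|_1\le1/10$.

Let $\tilde E_j=[t^j]e^{dt}P_h(t)$. By (7) and Lemma 4.2(1),
$$|\tilde E_j-E_j(x)|\le\tfrac1{10}E_j(x)\quad(j<k),\qquad|\tilde E_k|\le\tfrac1{10}E_{k-1}(x).$$
By (1), the $z_j$ are the roots of $\sum_i\tilde E_{k-i}(-u)^i/i!$. On $|u|=\frac12$ the linear term dominates the others, since $0.45>0.1+1.1(e^{1/2}-\frac32)$. By Rouché's theorem, exactly one root lies in $|u|\le\frac12$. The polynomial is positive for $u\le-\frac12$. Therefore $z_2>\frac12$ and $\sum_{j\ge2}1/z_j<2k$.

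The required rescaling thus multiplies $x$ by at most $16k$. The bounds follow, since $32k^2/\sqrt B=\theta^2$. ∎

Rescaling points does not change the psd rank of $S$. From now on all points are normalized as in Lemma 5.1, and $w=(1/z_2,\dots,1/z_k)$ is indexed by $2,\dots,k$.

By (1) and (7), the equation $E_k(x)=0$ reads
$$F(z,e):=\frac1{k!}\sum_{j=0}^kj!\,\kappa_j(e)E_{k-j}(z)=0 .$$
We have $F=\Pi G$, where $\Pi=z_2\cdots z_k/k!>0$ and
$$G(z_1,w,e)=z_1G_1+G_0,\qquad G_1=1+\sum_{j=2}^kj!\,\kappa_jE_j(w),\qquad G_0=\sum_{j=2}^kj!\,\kappa_jE_{j-1}(w).$$
The first term of $G_0$ is $-e_2E_1(w)$.

For $\|w\|_1\le1$, the polynomials $j!E_j(w)$ and $j!E_{j-1}(w)$ are $\lesssim1$, and so are their first and second partial derivatives. Also $\partial\kappa_j/\partial e_m=(-1)^{m-1}\kappa_{j-m}/m$. Together with (6) and $G=0$, this gives the following estimates at every normalized point:
$$\begin{gathered}|\kappa_2|,\ |G_1-1|,\ |z_1|\lesssim\theta\varrho^2,\qquad|\kappa_j|\lesssim\theta^2\varrho^2\quad(j\ge3),\\ |\partial_{w_j}G+\theta\varrho^2|,\ |\partial_{w_i}\partial_{w_j}G|\lesssim\theta^2\varrho^2,\qquad|\partial_{e_2}G+\tfrac18|\lesssim\theta,\qquad|\partial_{e_m}G|\lesssim1 .\end{gathered}\tag{8}$$

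### 5.2 Decomposition of the slack kernel

Recall that primes refer to the second point $y$. Put
$$\mu=\nabla_zF(z',e'),\qquad\chi_m=-\partial_{e_m}F(z',e'),\qquad\omega_j=-\partial_{w_j}G(z_1',w',e').$$
The identity $F(z(d,h),e)=[t^k]e^{dt}P_h(t)\kappa(t)$ holds for all $d,h,e$. By (7), the partial derivatives of this function at $(d',h',e')$ with respect to $d$, $h_l$ and $e_m$ are
$$g(0),\qquad g(h_l'),\qquad-\chi_m=(-1)^{m-1}E_{k-m}(y)/m.\tag{9}$$
In particular $\phi(v)=\sum_mm\chi_mv^{m-1}$.

**Proposition 5.2.** *We have $S=\mathrm{Sort}+\mathrm{Head}+\mathrm{Tail}$, where*
$$\begin{aligned}\mathrm{Sort}&=\langle h,\phi(h')\rangle+\langle c,\phi(c')\rangle-\langle\tilde c,\phi(\tilde c')\rangle-\langle x,\phi(y)\rangle,\\ \mathrm{Head}&=g(0)d+\langle h,g(h')\rangle-\langle\mu,z\rangle,\\ \mathrm{Tail}&=\langle\mu,\Delta z\rangle-\sum_m\chi_m\Delta e_m+\sum_m\chi_m\big(D_m(c)-D_m(\tilde c)\big).\end{aligned}$$

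*Proof.* Since $S=g(0)(d+p_1(h))-\langle x,\phi(y)\rangle$, we have
$$\begin{aligned}S-\mathrm{Sort}-\mathrm{Head}&=\langle\mu,z\rangle-\langle c,\phi(c')\rangle+\langle\tilde c,\phi(\tilde c')\rangle\\&=\langle\mu,z\rangle-\sum_m\chi_m\big(e_m+(m-1)e_m'-D_m(c)+D_m(\tilde c)\big).\end{aligned}$$
The polynomial $F$ is homogeneous when $e_m$ has weight $m$, and it vanishes at $(z',e')$. So Euler's identity gives $\langle\mu,z'\rangle-\sum_mm\chi_me_m'=0$. Subtracting this expression gives $\mathrm{Tail}$. ∎

### 5.3 The large coordinates

Let $\mathcal Z$ be the cone of Proposition 2.6 for the length of $h$, which is at most $3B$.

**Lemma 5.3.** *The functional $\ell_y(d,h,z)=g(0)d+\langle h,g(h')\rangle-\langle\mu,z\rangle$ belongs to $\mathcal Z^*$. Hence $\mathrm{Head}$ has psd rank $k^{O(1)}$.*

*Proof.* We first check that $\mu_1\ge\dots\ge\mu_k$. We have $\mu_1=\Pi'G_1'$, and $\mu_j=\Pi'w_j'^2\omega_j$ for $j\ge2$. So $\mu_1\ge\mu_2$ by (8). Since $G$ is symmetric and multi-affine in $w$, for $2\le i<j$ we have
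$$w_i'^2\omega_i-w_j'^2\omega_j=(w_i'-w_j')\big[(w_i'+w_j')\omega_j+w_i'^2\,\partial_{w_i}\partial_{w_j}G(z_1',w',e')\big].$$
This is nonnegative by (8).

By summation by parts, $\psi(d,h)=\langle\mu,z(d,h)\rangle$ is therefore the maximum of $\langle\mu,z\rangle$ over $(d,h,z)\in\mathcal Z$. As $\mathcal Z$ is a convex cone, $\psi$ is concave and positively homogeneous.

Because $z(d,h)$ is Lipschitz, $F(z(d,h),e')$ agrees with $\psi(d,h)-\psi(d',h')$ to first order at $(d',h')$. By (9), $\psi$ has gradient $(g(0),g(h'))$ there. Thus $\psi(d,h)\le g(0)d+\langle h,g(h')\rangle$ everywhere, which proves $\ell_y\in\mathcal Z^*$. Now apply Propositions 2.1 and 2.6. ∎

**Lemma 5.4.** $\mathrm{Sort}+\mathrm{Head}$ *is small.*

*Proof.* For $1\le l,r\le L$, let $I_l^\pm$ be the positions of the $l$ largest coordinates of $\pm x$, and $J_r^\pm$ those of the $r$ largest coordinates of $\pm y$. Put
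$$a_l^\pm=h_l^\pm-h_{l+1}^\pm,\qquad\gamma_r^\pm=\pm\phi(\pm h_r'^{\,\pm}),\qquad b_r^\pm=\gamma_r^\pm-\gamma_{r+1}^\pm,\qquad\zeta=\phi(\xi'),$$
where $\gamma_{L+1}^\pm=\pm\phi(\pm\tau')$. By Lemma 4.3, all $\gamma_r^\pm$ and $b_r^\pm$ are nonnegative. The same lemma and (5) give, with $\Gamma=10\sqrt B$ and for either sign,
$$\|c\|\le\Gamma\tau,\qquad\|\phi(c')\|\le\Gamma\gamma_{L+1}^\pm.\tag{10}$$

By definition,
$$\mathrm{Sort}=\sum_\pm\sum_{l\le L}(h_l^\pm\gamma_l^\pm-\tau\gamma_{L+1}^\pm)+\langle\xi,\zeta\rangle-\langle x,\phi(y)\rangle .$$
Substitute
$$x=\xi+\sum_l\big(a_l^+\mathbf 1_{I_l^+}-a_l^-\mathbf 1_{I_l^-}\big),\qquad\phi(y)=\zeta+\sum_r\big(b_r^+\mathbf 1_{J_r^+}-b_r^-\mathbf 1_{J_r^-}\big).$$
The coefficient of $a_l^\pm b_r^\pm$ is $\min\{l,r\}-|I_l^\pm\cap J_r^\pm|$. Collecting terms,
$$\mathrm{Sort}=\sum_\pm\Big(\sum_la_l^\pm\langle\mathbf 1_{I_l^\pm},u_l^\pm\rangle+\sum_rb_r^\pm\langle v_r^\pm,\mathbf 1_{J_r^\pm}\rangle+\sum_{l,r}a_l^\pm b_r^\mp\langle\mathbf 1_{I_l^\pm},\mathbf 1_{J_r^\mp}\rangle\Big),\tag{11}$$
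where
$$u_l^\pm=\gamma_{L+1}^\pm\mathbf 1\mp\zeta+{\sum_{r\ge l}}^{*}b_r^\pm(\mathbf 1-\mathbf 1_{J_r^\pm}),\qquad v_r^\pm=\tau\mathbf 1\mp\xi+{\sum_{l\ge r}}^{*}a_l^\pm(\mathbf 1-\mathbf 1_{I_l^\pm}).$$
The star means that the term with $l=r$ is halved.

The vector $u_l^\pm$ depends only on $y$, and $v_r^\pm$ only on $x$. Both are nonnegative. By (10) they are flat, with $t=(\gamma_l^\pm+\gamma_{l+1}^\pm)/2$ and $t=(h_r^\pm+h_{r+1}^\pm)/2$, respectively. So each term of the first two sums in (11) is small by Lemma 3.4.

Let $\Sigma$ be the total of these terms and $\mathrm{Head}$, and put $\sigma=1/(2L^2)$. The last sum in (11) contributes $2L^2$ terms. It suffices to show that each becomes small when $\sigma\Sigma$ is added. We treat
$$M=a_l^+b_r^-\langle\mathbf 1_{I_l^+},\mathbf 1_{J_r^-}\rangle .$$
The other sign is handled by reversing all signs below.

*Case 1: $h_l^+\le\Gamma h_r^-$.* The vector $\sigma v_r^-+a_l^+\mathbf 1_{I_l^+}$ is flat. Hence $M+\sigma b_r^-\langle v_r^-,\mathbf 1_{J_r^-}\rangle$ is small.

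*Case 2: $h_l^+>\Gamma h_r^-$ and $\gamma_r^-\le\Gamma\gamma_l^+$.* The same argument applies to the flat vector $\sigma u_l^++b_r^-\mathbf 1_{J_r^-}$.

*Case 3: $h_l^+>\Gamma h_r^-$ and $\gamma_r^->\Gamma\gamma_l^+$.* By (10), $l,r\le B$. Put $\alpha=h_l^+$ and $\beta=h_r^-$. Form $\hat h$ by replacing the corresponding entries $(\alpha,-\beta)$ of $h$ with $(-\beta,-\alpha/k)$. Let $\hat d=d+\alpha+\alpha/k$.

The roots of $(1-\alpha\partial_u)(u-d)^k$ are $d,\dots,d,d+k\alpha$. The roots of $(1+\frac\alpha k\partial_u)(u-\hat d)^k$ are $\hat d-\alpha,\hat d,\dots,\hat d$. The latter have the same sum and are all at least $d$, so they precede the former in the order $\prec$. The remaining operators are the same for $h$ and $\hat h$. By Proposition 2.6, $(\hat d,\hat h,z)\in\mathcal Z$, and so $\ell_y(\hat d,\hat h,z)$ is small.

Since $\hat d+p_1(\hat h)=d+p_1(h)$ and $\Gamma\ge8k$,
$$\begin{aligned}\mathrm{Head}\sqsupseteq\langle\hat h-h,\phi(h')\rangle&=\Big(\frac\alpha k-\beta\Big)\gamma_r^--(\alpha+\beta)\gamma_l^+\\&\sqsupseteq\Big(\frac\alpha k-\beta-\frac{\alpha+\beta}{8k}\Big)\gamma_r^-\ \sqsupseteq\ \frac{a_l^+b_r^-}{2k}.\end{aligned}$$
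Finally,
$$M+\frac\sigma{2k}a_l^+b_r^-=a_l^+b_r^-\Big\langle\frac\sigma{2kr}\mathbf 1+\mathbf 1_{I_l^+},\ \mathbf 1_{J_r^-}\Big\rangle,$$
which is small by Lemma 3.4. ∎

### 5.4 The small coordinates

**Lemma 5.5.** $\mathrm{Tail}$ *is small.*

*Proof.* For a polynomial $\Psi(s)$, let $\mathcal T\Psi=\Delta\Psi-\langle\nabla\Psi(s'),\Delta s\rangle$ be its Taylor remainder. It satisfies
$$\mathcal T(\Psi\Phi)=\Psi'\,\mathcal T\Phi+\Phi'\,\mathcal T\Psi+\Delta\Psi\,\Delta\Phi.\tag{12}$$
We have $w_j'^2\Delta z_j=-\Delta w_j+z_j(\Delta w_j)^2$, and $G$ vanishes at both points. Therefore
$$\frac{\mathrm{Tail}}{\Pi'}=\sum_{j\ge2}\omega_jz_j(\Delta w_j)^2+\sum_m\frac{\chi_m}{\Pi'}\big(D_m(c)-D_m(\tilde c)\big)-\mathcal TG.\tag{13}$$
We compare these terms with the small kernel
$$\mathcal M=\|\Delta c\|^2+\varrho'^2\|\Delta w\|^2 .$$

*Step 1: the two sums.* By (5) and (3),
$$\|\Delta\tilde c\|^2=(1-\theta)(\Delta\varrho)^2\sqsubseteq(1-\theta)\|\Delta c\|^2 .$$
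Hence $D_2(c)-D_2(\tilde c)\sqsupseteq\theta\|\Delta c\|^2$. For $m\ge3$, Lemma 3.5 with $\epsilon=\theta^2$ gives $\pm(D_m(c)-D_m(\tilde c))\sqsubseteq512\,\theta^2\|\Delta c\|^2$.

By (8), $\omega_j\ge\theta\varrho'^2/2$, $\chi_2/\Pi'\ge1/16$ and $|\chi_m|/\Pi'\lesssim1$. Also $z_j\ge8$. So the two sums in (13) together are
$$\sqsupseteq(\theta/16-k^{C_1}\theta^2)\mathcal M,$$
with $C_1$ independent of $\nu$. It remains to prove that $\mathcal TG\sqsubseteq k^{C_2}\theta^2\mathcal M$, with $C_2$ independent of $\nu$.

*Step 2: basic kernels.* Call the following kernels *basic*: $\varrho'\Delta w_j$, $\Delta\varrho$, and the kernels $\Delta f_\pm$ that Lemma 3.5 provides for $c$ and $\tilde c$. A basic kernel $\delta$ has rank at most $2$ and satisfies $\delta^2\sqsubseteq34\mathcal M$.

Write $O_1(\eta)$ for a sum of terms $M\delta$, and $O_2(\eta)$ for a sum of terms $M\delta\tilde\delta$, with $\delta,\tilde\delta$ basic. We require that $|M|\lesssim\eta$, and that the number of terms and the ranks of the kernels $M$ are $\lesssim1$. Clearly $O_1(\eta)O_1(\tilde\eta)=O_2(\eta\tilde\eta)$. By Lemma 3.6 it suffices to show that $\mathcal TG=O_2(\theta^2)$.

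Let $f$ be $\varrho$ or one of the functions $f_\pm$. Then $0\le f\le2\varrho$, so
$$(f+f')\Delta w_j=\Big(\frac f\varrho+\frac{f'}{\varrho'}\Big)\varrho'\Delta w_j+\frac f\varrho\,\Delta w_j\,\Delta\varrho=O_1(1).$$
Use $\Delta(f^2)=(f+f')\Delta f$, together with $e_2=\theta\varrho^2$ and Lemma 3.5(2). This gives
$$\begin{aligned}\Delta e_2&=O_1(\theta),&\Delta e_2\,\Delta w_j&=O_2(\theta),\\ \Delta e_m&=O_1(\theta^2),&\Delta e_m\,\Delta w_j&=O_2(\theta^2)\qquad(m\ge3).\end{aligned}\tag{14}$$

*Step 3: divided differences.* Let $\Psi(s)$ be one of $\kappa_j(e)$, $j!E_j(w)$ or $j!E_{j-1}(w)$. Each is a multiple of a coefficient of a product $\prod_a\psi_a(s_a,t)$. In each factor, the coefficients of $t^0,\dots,t^k$ have degree at most $k$ in $s_a$.

Change the variables from $s'$ to $s$ one at a time. This gives $\Delta\Psi=\sum_aM_a\Delta s_a$, where
$$M_a=\int_0^1\partial_a\Psi(s_{<a},\,s_a'+v\Delta s_a,\,s'_{>a})\,dv .$$
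Apply the same procedure to $M_a$ as a function of $s$. We obtain $\mathcal T\Psi=\sum_{b\le a}M_{ab}\Delta s_a\Delta s_b$.

As functions of $s$, both $M_b$ and $M_{ab}$ lie in the span of
$$s_b^{\,l}\,[t^i]\prod_{r<b}\psi_r(s_r,t),\qquad0\le i,l\le k .$$
So their ranks are at most $(k+1)^2$. They are bounded by the first and second partial derivatives of $\Psi$ on the box spanned by $s$ and $s'$. On that box $\|w\|_1\le\frac14$ and $\|e\|_1\lesssim\theta$, so all these kernels are $\lesssim1$. Moreover, for $\Psi=\kappa_j$ with $j\ge3$, the coefficient of $\Delta e_2$ in $\Delta\kappa_j$ is $\lesssim\theta$, because $\partial\kappa_j/\partial e_2=-\kappa_{j-2}/2$.

*Step 4: the remainder of $G$.* Let $W$ be $j!E_j(w)$ or $j!E_{j-1}(w)$. Combining Step 3 with (8), (12) and (14), we get
$$\Delta(\kappa_jW)=W\Delta\kappa_j+\kappa_j'\Delta W=O_1(\theta)\quad(j\ge2),$$
$$\mathcal T(\kappa_2W)=O_2(\theta),\qquad\mathcal T(\kappa_jW)=O_2(\theta^2)\quad(j\ge3).$$
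The first term of $G_0$ has remainder $-\Delta e_2\,\Delta E_1(w)$. This is zero, because $E_1(w)=\frac18$ at both points. Consequently
$$\Delta G_0,\ \Delta G_1=O_1(\theta),\qquad\mathcal TG_1=O_2(\theta),\qquad\mathcal TG_0=O_2(\theta^2).$$
From $\Delta G=0$ we obtain $\Delta z_1=-(z_1'\Delta G_1+\Delta G_0)/G_1=O_1(\theta)$. Here the denominator depends only on $x$ and is at least $\frac12$. Since $|z_1'|\lesssim\theta$,
$$\mathcal TG=z_1'\,\mathcal TG_1+\Delta z_1\,\Delta G_1+\mathcal TG_0=O_2(\theta^2).$$
For large $\nu$ we have $\theta/16\ge(k^{C_1}+k^{C_2})\theta^2$, and (13) is small. ∎

*Proof of Theorem 1.2(1).* Only the upper bound remains. If $n<7B$, it follows from Corollary 2.7. Suppose $n\ge7B$. If $k=2$, then $S=\|x\|\|y\|-\langle x,y\rangle$ is small by (3). If $k\ge3$, then $S$ is small by Proposition 5.2 and Lemmas 5.4 and 5.5. In both cases Proposition 2.4 completes the proof. ∎

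### 5.5 Derivative cones for $\mathbb S^n_+$ and their duals

*Proof of Theorem 1.2(2).* For $n<7B$, use Fact 2.5 and Corollary 2.7. Otherwise let $x,y$ range over symmetric matrices with eigenvalue vectors in $\mathcal X$. These matrices are dense in $\partial\mathcal K$, so the proof of Proposition 2.4 applies. The slack kernel is $\operatorname{tr}(x\,g(y))$.

Let *small* now mean psd rank at most $k^{O(1)}n$. Read $\|\cdot\|$ as the Frobenius norm, $\|\cdot\|_\infty$ as the operator norm, $p_m(c)$ as $\operatorname{tr}c^m$, and $\langle U,\alpha V\rangle$ as $\operatorname{tr}(U\alpha V)$.

Lemma 3.3 holds for symmetric matrices of order $N\le2n$ with $\|\alpha\|_\infty\le1$. Indeed, use (2) with $\hat U=U$, $\hat V=V$ and $\hat\alpha=\alpha$, which gives psd rank at most $3N$. This yields (3) and settles $k=2$.

Both identities (4) remain valid. The first follows from $\Delta(u^j)=u\,\Delta(u^{j-1})+\Delta u\,u'^{\,j-1}$. For the second, put $t_j=\operatorname{tr}(u^ju'^{\,m-j})$. The $j$-th summand is $t_{j+1}-t_j-t_1+t_0$, so the sum is $t_m-mt_1+(m-1)t_0=D_m(u)$. Hence Lemma 3.5 holds as well.

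Let $k\ge3$. Define $\tau,h,d,z,e,\tilde c$ from $\lambda(x)$. Let $\xi$ be $x$ with its eigenvalues truncated. Let $c$ be block diagonal, with blocks $\xi$ and the same $4B$ scalars as before. The proofs of Proposition 5.2 and of Lemmas 5.3 and 5.5 then apply unchanged, so $\mathrm{Head}$ and $\mathrm{Tail}$ are small.

Finally, (11) holds with $\mathbf 1$ replaced by the identity, and the indicators replaced by the corresponding spectral projectors of $x$ and $y$. Each term of (11) is now an inner product of two positive semi-definite matrices of order $n$, one depending on $x$ and the other on $y$. So $\mathrm{Sort}$ is small, without any use of Lemma 3.4. ∎

**Remark 5.6** (Concluding comments). The derivative cones of degree $k$ of a product of $n$ linear forms, or of a definite determinant of order $n$, are linear preimages of $K$ or $\mathcal K$ (see [4], [15]). They therefore satisfy the same upper bounds.

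We have not optimized $C$, and the representations are not intended for computation. The optimal dependence on $k$ remains open. So does the question of whether the factor $e^{C\sqrt{\log n}}$ can be removed.
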